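\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,microtype}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eR}{\overline{\R}}
\newcommand{\Y}{\mathcal{Y}}
\renewcommand{\P}{\mathcal{P}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\effdom}{effdom}
\DeclareMathOperator{\Supp}{Supp}

\begin{document}
\title{Extended Subgradients from One Hahn--Banach Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This paper gives a short algebraic proof of Waggoner's theorem that the convex functions $\R^d \to \R \cup \{\pm\infty\}$ are exactly the suprema of affine extended functions.
  The idea is that the one-dimensional step of the Hahn--Banach argument can be repeated until the function at hand is linear in the extended sense.
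  No separation theorem, topology, or classical subgradient theory is needed.
  The same lemma yields the existence of extended subgradients and the structure of linear extended functions, from which the construction theorems for proper scoring rules follow.
  With Zorn's lemma in place of a dimension count, the characterizations of convexity hold in every real vector space.
\end{abstract}

\section{Introduction}
A convex function can lack a subgradient at the edge of its domain.
\citet{waggoner} repairs this by allowing linear functions to take the values $\pm\infty$, and proves that every convex function is a pointwise supremum of shifts of such functions.
How much convex analysis does this theorem require?

Here is an example with $d=2$.
Let $g(x,y) = |x| - \sqrt{y}$ for $y \geq 0$, and $g = \infty$ elsewhere.
The cone generated by the epigraph of $g$ has lower boundary
\[ f(x,y) = \begin{cases} -\infty & y > 0 \\ |x| & y = 0 \\ \infty & y < 0. \end{cases} \]
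This function is not odd: there is a gap between $-f(-1,0) = -1$ and $f(1,0) = 1$.
Pick a number $c$ inside the gap and add to the cone the line spanned by $(1,0,c)$.
The middle case becomes $cx$, and the result is an extended subgradient of $g$ at the origin.

The same move always works.
If there is a gap, a line can be added, and if there is none, the lower boundary is already linear extended (Lemma \ref{lemma:step}).
So it suffices to take a cone with as many independent lines as possible (Proposition \ref{prop:minorant}).
These two short arguments give the main theorem, the supremum characterization (Theorem \ref{thm:sup}), and also the subgradient characterization (Theorem \ref{thm:subgrad}).
A second use of the lemma classifies the linear extended functions on $\R^d$ (Proposition \ref{prop:structure}).
None of our proofs invokes an outside result, except for Zorn's lemma in infinite dimensions, a setting that \citet{waggoner} leaves open.

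\vskip1em
The proof in \citet[Proposition 3.7]{waggoner} begins with a decomposition and a recursive description of linear extended functions.
It then runs two inductions on dimension, one for points where $g$ is finite and one for points where $g = \infty$.
Both use the supporting hyperplane theorem, and the first also uses two theorems on relative interiors \citep[Theorems 7.2 and 23.4]{rockafellar}.
\citet[Section 18.4]{dudik} prove existence of their \emph{astral dual subgradients} by induction on the dimension of the effective domain.
Earlier, \citet{mls98} represented convex functions on $\R^d$ as suprema of functions that are both convex and concave.\footnote{The comparison with that paper concerns its statement only.}
One can also start from semispaces or lexicographic separation \citep{hammer,klee,mls87}, at the price of first proving a separation theorem; see \citet{gorokhovik} and \citet{scott} for recent work on that theory in general vector spaces.
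Here lexicographic separation of a point from a convex set comes out as a special case.

The ingredients of our argument are classical.
Choosing $c$ between $-f(-x)$ and $f(x)$ is the usual Hahn--Banach step.
Showing that an extremal sublinear function is linear is the approach to that theorem associated with K\"onig and Simons \citep[see][]{simons}, and maximal convex sets avoiding a point go back to \citet{hammer}.
Measuring progress by the subspace of linearity appears in the proof of the max formula in \citet[Section 3.1]{borwein}.
The Hahn--Banach arguments assume finiteness or interiority so that a real $c$ can be found.
The observation made here is that no such assumption is needed for the present theorem: when the step is unavailable, the conclusion already holds.

\paragraph{Proper scoring rules.}
Waggoner applies the theory to make the characterization of proper scoring rules \citep{mccarthy,savage,gneiting,frongillo} constructive when scores may be $-\infty$.
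Section \ref{sec:scoring} proves both resulting theorems, for the simplex (Theorem \ref{thm:simplex}) and for its arbitrary subsets (Theorem \ref{thm:subset}).
Their converse parts need truthful expected scores to be finite, a necessary condition that we make explicit.

\paragraph{Preliminaries.}
Throughout, $X$ is a real vector space; the original results concern $X = \R^d$.
For $g: X \to \eR = \R \cup \{\pm\infty\}$, put $\epi g = \{(x,t) \in X \times \R : t \geq g(x)\}$ and $\effdom g = \{x : g(x) < \infty\}$.
Convexity of $g$ means convexity of $\epi g$, or equivalently
\[ g(\rho x + (1-\rho)x') \leq \rho g(x) + (1-\rho) g(x') \qquad (x,x' \in \effdom g,\ 0 < \rho < 1). \]
If the inequality is strict for all distinct $x,x'$ in a set $\P \subseteq \effdom g$, then $g$ is \emph{strictly convex on $\P$}.
By a \emph{cone} we mean a set that contains the origin and is closed under sums and positive multiples.
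For a cone $K$, the set $K \cap -K$ is a subspace.
We write $\preceq$ for the lexicographic order on $\R^r$, a total order preserved by addition and positive scaling.

\paragraph{The extended reals.}
A sum in $\eR$ is \emph{legal} unless both $\infty$ and $-\infty$ occur in it.
We use the conventions $0 \cdot (\pm\infty) = 0$, $\inf \emptyset = \infty$, and $\sup \emptyset = -\infty$.

\section{Linear extended functions}

\begin{definition}[\citealp{waggoner}]
  A function $f: X \to \eR$ is \emph{linear extended} if $f(\alpha x) = \alpha f(x)$ for every real $\alpha$ (scaling), and $f(x+x') = f(x) + f(x')$ whenever the right side is legal (additivity).
\end{definition}

The epigraph of such an $f$ is a cone that omits $(0,-1)$.
Call any cone $K \subseteq X \times \R$ omitting $(0,-1)$ \emph{admissible}, and define its \emph{floor} to be the function $x \mapsto \inf\{t : (x,t) \in K\}$.

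\begin{lemma}[Add a line or stop] \label{lemma:step}
  Let $K$ be an admissible cone with floor $f$.
  Either $f$ is linear extended, or there is a vector $w$ with $w, -w \notin K$ such that the cone $K + \R w$ is admissible.
\end{lemma}
\begin{proof}
  Since $K$ is an admissible cone, $f(0) = 0$, $f(\alpha x) = \alpha f(x)$ for $\alpha > 0$, and
  \begin{equation} \label{eqn:subadd}
    f(x+x') \leq f(x) + f(x') \quad \text{whenever the sum is legal.}
  \end{equation}
  (This is trivial if a summand is $\infty$; otherwise add points of $K$ over $x$ and $x'$ and take infima.)
  Taking $x' = -x$ gives $-f(-x) \leq f(x)$, which also holds, with equality, when the sum is illegal.

  Suppose $-f(-x) = f(x)$ for every $x$.
  Then scaling holds for all real $\alpha$, and (\ref{eqn:subadd}) applied to $-x,-x'$ is the reverse of (\ref{eqn:subadd}).
  So $f$ is linear extended.

  Otherwise $-f(-x) < c < f(x)$ for some $x$ and some real $c$.
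  Let $w = (x,c)$.
  For every real $s \neq 0$ we have $f(sx) > sc$, so $w,-w \notin K$.
  Together with $f(0) = 0$, this also shows that $K$ contains no point $(sx, sc-1) = (0,-1) + sw$.
  So $(0,-1) \notin K + \R w$.
\end{proof}

Section \ref{sec:subgrad} needs nothing more.
We pause to derive the structure theorem \citep[Propositions 2.7 and 2.8]{waggoner}, which is used for scoring rules.
The proof measures vectors against a dominant vector $e$, a standard device for ordered vector spaces \citep[cf.][]{hausner}.

\begin{proposition}[Structure] \label{prop:structure}
  A function $f: \R^d \to \eR$ is linear extended if and only if there are orthonormal vectors $v_1,\dots,v_r$, with $0 \leq r \leq d$, and a finite linear function $\hat f$ on their orthogonal complement such that, with $Vx = (v_1 \cdot x, \dots, v_r \cdot x)$,
  \begin{equation} \label{eqn:lex}
    f(x) = \begin{cases} \infty & Vx \succ 0 \\ \hat f(x) & Vx = 0 \\ -\infty & Vx \prec 0. \end{cases}
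  \end{equation}
  The parameters $r, v_1,\dots,v_r, \hat f$ are determined by $f$.
\end{proposition}
\begin{proof}
  $(\impliedby)$
  Scaling is clear.
  If $f(x) + f(x')$ is legal, then $Vx$ and $Vx'$ are both $\succeq 0$ or both $\preceq 0$.
  Their sum lies on the same side and vanishes only if both do, which gives additivity.

  $(\implies)$
  If $f$ is finite, then $r=0$ and $\hat f = f$ is the only choice.
  Otherwise it suffices to find a unit vector $v_1$ with $f = \infty$ on $\{x : v_1 \cdot x > 0\}$.
  Indeed, $f$ is then $-\infty$ on the opposite open halfspace, and we repeat inside $v_1^\perp$.
  Each choice is forced, since two such vectors $v \neq v'$ would give $f(v-v') = \infty = f(v'-v)$.

  Take a basis $e_1,\dots,e_d$ with signs chosen so that all $f(e_i) \geq 0$, and let $e = \sum_i e_i$.
  Some $f(e_i)$ is infinite, so $f(e) = \infty$.
  Hence $K = \{(x,t) : f(te - x) \geq 0\}$ is an admissible cone.
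  It contains $w$ or $-w$ for every $w$, so its floor $\ell$ is linear extended by Lemma \ref{lemma:step}.
  Also $\ell(\sum_i x_i e_i) \leq \max_i x_i$.
  As $\ell$ is odd, it is therefore finite, and it is nonzero because $\ell(-e) \leq -1$.
  If $\ell(x) > 0$, pick $0 < t < \ell(x)$.
  Then $f(x - te) > 0$, so $f(x) = f(x-te) + f(te) = \infty$.
  Take $v_1$ to be the normalized gradient of $\ell$.
\end{proof}

\section{Extended subgradients} \label{sec:subgrad}

\begin{definition}[Affine extended function, extended subgradient]
  Let $f$ be linear extended.
  Any function $x \mapsto \beta + f(x - x_0)$ with $\beta \in \R$ and $x_0 \in X$ is called \emph{affine extended}.
  If $g(x_0)$ is real and $g(x_0) + f(x-x_0) \leq g(x)$ for all $x$, then $f$ is an \emph{extended subgradient} of $g$ at $x_0$.
\end{definition}

An affine extended function is convex, since its epigraph is a translated cone.
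We now show that one passes through every point on or below the graph of a convex function, without ever rising above that graph.
It makes no difference whether $x_0$ is inside the effective domain, on its boundary, or outside it.

\begin{proposition}[Existence of minorants] \label{prop:minorant}
  Let $g: X \to \eR$ be convex, let $x_0 \in X$, and let $\beta \leq g(x_0)$ be real.
  Then some linear extended $f$ satisfies $\beta + f(x-x_0) \leq g(x)$ for all $x$.
\end{proposition}
\begin{proof}
  Translate so that $x_0 = 0$ and $\beta = 0$.
  As $\epi g$ is convex, the positive multiples of its points, together with the origin, form a cone.
  This cone is admissible because $g(0) \geq 0$.

  For $X = \R^d$, choose among the admissible cones containing $\epi g$ one, $K$, that maximizes $\dim(K \cap -K)$.
  Adding a line not contained in $K$ would raise this dimension.
  So by Lemma \ref{lemma:step} the floor $f$ of $K$ is linear extended, and $f \leq g$ because $K \supseteq \epi g$.

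  For general $X$, choose $K$ maximal under inclusion instead.
  Zorn's lemma permits this, since the union of a nonempty chain of admissible cones is an admissible cone.
\end{proof}

\begin{theorem}[Supremum characterization] \label{thm:sup}
  The convex functions $g: X \to \eR$ are exactly the pointwise suprema of families of affine extended functions.
\end{theorem}
\begin{proof}
  Such a supremum is convex, as its epigraph is an intersection of convex sets.
  Conversely, let $g$ be convex.
  By Proposition \ref{prop:minorant}, the affine extended functions $h \leq g$ take at $x_0$ every real value $\beta \leq g(x_0)$.
  So their supremum at $x_0$ is $g(x_0)$, whether this value is finite or not.
\end{proof}

\begin{theorem}[Subgradient characterization] \label{thm:subgrad}
  For $g: X \to \eR$ to be convex, it is necessary and sufficient that $\effdom g$ be convex and that an extended subgradient exist wherever $g$ is finite.
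\end{theorem}
\begin{proof}
  $(\implies)$
  The effective domain is a projection of $\epi g$, so it is convex.
  For the subgradient, take $\beta = g(x_0)$ in Proposition \ref{prop:minorant}.

  $(\impliedby)$
  Let $z = \rho x + (1-\rho)x'$ with $x,x' \in \effdom g$ and $0 < \rho < 1$, so that $g(z) < \infty$.
  If $g(z) = -\infty$, the convexity inequality is trivial.
  Otherwise there is an affine extended $h \leq g$ with $h(z) = g(z)$, and
  $g(z) \leq \rho h(x) + (1-\rho)h(x') \leq \rho g(x) + (1-\rho) g(x')$.
\end{proof}

\paragraph{Separation.}
Let $G \subseteq \R^d$ be convex with $0 \notin G$, and let $g$ equal $-\infty$ on $G$ and $\infty$ elsewhere.
Proposition \ref{prop:minorant} gives a linear extended $f$ equal to $-\infty$ on $G$.
By (\ref{eqn:lex}), $Vx \prec 0$ for all $x \in G$, which is the lexicographic separation of $G$ from the origin.

\section{Proper scoring rules} \label{sec:scoring}

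This section deduces Theorems 4.11 and 4.16 of \citet{waggoner}.
We follow the usual plan of treating expected scores as minorants of a convex function, and carry it out once for all belief spaces.

\subsection{Definitions}
Fix a nonempty finite outcome set $\Y$.
Let $\Delta_{\Y} \subseteq \R^{\Y}$ be the set of probability vectors, $\delta_y$ the point mass at $y$, and $\Supp p$ the set of outcomes with $p(y) > 0$.
Let $\P \subseteq \Delta_{\Y}$ be nonempty.

\begin{definition}[Regular, proper]
  A \emph{scoring rule} on $\P$ is a map $S: \P \times \Y \to \eR$, and it is \emph{regular} if it never equals $\infty$.
  In that case put $S(p;q) = \sum_y q(y) S(p,y)$ for $p \in \P$ and $q \in \Delta_{\Y}$.
  A regular rule is \emph{proper} if $S(p;q) \leq S(q;q)$ for all $p,q \in \P$, and \emph{strictly proper} if, in addition, equality forces $p = q$.
\end{definition}

\begin{definition}[Subtangent and subgradient rules]
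  Let $g: \R^{\Y} \to \R \cup \{\infty\}$ be convex and finite on $\P$, and choose an extended subgradient $f_p$ at each $p \in \P$.
  Then $S(p,y) = g(p) + f_p(\delta_y - p)$ is a \emph{subtangent rule} of $g$.
  If $g$ is positively homogeneous, meaning $g(\alpha x) = \alpha g(x)$ for $\alpha \geq 0$, then $S(p,y) = f_p(\delta_y)$ is a \emph{subgradient rule} of $g$.
\end{definition}

\subsection{Prior statements}
Two points in the statements of \citet{waggoner} need care.
First, the rule $S \equiv -\infty$ is regular and proper under these definitions, but it is not a subtangent rule.
Indeed, Lemma \ref{lemma:forward} shows that every regular subtangent rule satisfies
\begin{equation} \label{eqn:finite}
  S(p;p) \in \R \quad \text{for all } p \in \P .
\end{equation}
This condition is part of regularity in \citet{gneiting}.
We assume it when representing a given rule, which excludes only rules that have no representation.

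Second, uniqueness of the homogeneous function in Theorem \ref{thm:simplex} means uniqueness on the nonnegative orthant, as in the original proof.
More cannot be asked: $S \equiv 0$ is a subgradient rule both of $g \equiv 0$ and of the function equal to $0$ on the orthant and $\infty$ off it.

\subsection{Tool: expected scores}
We use the following consequence of scaling and additivity: if $f$ is linear extended and no $f(x_y)$ equals $\infty$, then $f(\sum_y q(y) x_y) = \sum_y q(y) f(x_y)$ for $q \in \Delta_{\Y}$.

\begin{lemma}[From functions to rules] \label{lemma:forward}
  Let $S$ be a regular subtangent rule of $g$ on $\P$.
  Then $S$ is proper and $S(p;p) = g(p)$ on $\P$.
  If $g$ is strictly convex on $\P$, then $S$ is strictly proper, and the converse holds when $\P$ is convex.
\end{lemma}
\begin{proof}
  For $p \in \P$ and $q \in \Delta_{\Y}$, regularity gives $S(p;q) = g(p) + f_p(q-p) \leq g(q)$, with equality at $q = p$.
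  This proves the first claim.
  If $S(p;q) = S(q;q)$ for distinct $p,q \in \P$, then their midpoint $z$ has $g(z) \geq S(p;z) = \frac12 g(p) + \frac12 g(q)$, so $g$ is not strictly convex on $\P$.
  Conversely, let $S$ be strictly proper and $\P$ convex.
  For distinct $p,q \in \P$ and $z = \rho p + (1-\rho) q$ with $0 < \rho < 1$,
  \[ g(z) = S(z;z) = \rho S(z;p) + (1-\rho) S(z;q) < \rho g(p) + (1-\rho) g(q). \qedhere \]
\end{proof}

\begin{lemma}[From rules to functions] \label{lemma:backward}
  A regular proper rule $S$ on $\P$ satisfying (\ref{eqn:finite}) is both a subtangent rule and a subgradient rule of some positively homogeneous convex $g: \R^{\Y} \to \R \cup \{\infty\}$.
\end{lemma}
\begin{proof}
  Following \citet{waggoner}, define $f_p$ by (\ref{eqn:lex}), taking as the $v_j$ the vectors $-\delta_y$ for which $S(p,y) = -\infty$, and setting $\hat f(\delta_y) = S(p,y)$ for the other $y$.
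  Then $f_p(\delta_y) = S(p,y)$ for all $y$, so $f_p(q) = S(p;q)$ on $\Delta_{\Y}$.

  The supremum of the $f_p$ can take the value $-\infty$, so we need a lower bound.
  Choose one representative $p \in \P$ for each support occurring in $\P$.
  Let $m$ be the least of the finitely many scores $S(p,y)$ with $p$ a representative and $y \in \Supp p$; it is real by (\ref{eqn:finite}).
  Every $q \in \P$ has $S(q;q) \geq S(p;q) \geq m$, where $p$ represents its support.
  Now put
  \[ g(x) = \max\Big\{ m \sum_y x(y),\ \sup_{p \in \P} f_p(x) \Big\}. \]
  This function is convex, positively homogeneous, and never $-\infty$.
  For $p \in \P$, properness and the choice of $m$ give $g(p) = f_p(p) \in \R$.
  Hence $g(p) + f_p(x-p) = f_p(x) \leq g(x)$ for all $x$.
  So $f_p$ is an extended subgradient at $p$, and $x = \delta_y$ gives both representations.
\end{proof}

\subsection{Scoring rules on the simplex}

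\begin{theorem}[Construction on the simplex] \label{thm:simplex}
  Let $\P = \Delta_{\Y}$.
  \begin{enumerate}
    \item Suppose $g: \R^{\Y} \to \R \cup \{\infty\}$ is convex and finite on $\Delta_{\Y}$.
      (a) It has a subtangent rule, and each one is regular and proper.
      (b) If $g$ is strictly convex on $\Delta_{\Y}$, each one is strictly proper.
    \item Suppose $S$ is regular, proper, and satisfies (\ref{eqn:finite}).
      (a) It is a subtangent rule of a convex $g$, whose values on $\Delta_{\Y}$ are determined by $S$.
      (b) If $S$ is strictly proper, every such $g$ is strictly convex on $\Delta_{\Y}$.
      (c) It is a subgradient rule of a positively homogeneous convex function, unique on the nonnegative orthant.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (1)
  Subtangent rules exist by Theorem \ref{thm:subgrad}, and they are regular because $S(p,y) \leq g(\delta_y) < \infty$.
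  Apply Lemma \ref{lemma:forward}.

  (2)
  Lemmas \ref{lemma:backward} and \ref{lemma:forward} give everything except uniqueness in (c).
  Suppose $S(p,y) = f_p(\delta_y)$ is a subgradient rule of $g$.
  The subgradient inequality at $x = 0$ and at $x = 2p$ gives $g(p) = f_p(p) = S(p;p)$.
  Homogeneity then determines $g$ on the orthant.
\end{proof}

\subsection{General belief spaces}
For smaller $\P$, the value $g(\delta_y)$ may be $\infty$, and regularity becomes a condition on the chosen subgradients.
We write Waggoner's condition using the lexicographic order.

\begin{definition}[Interior-finite, ILL]
  A linear extended $f$ on $\R^{\Y}$, with $V$ as in (\ref{eqn:lex}), is \emph{$p$-interior-finite} if the columns $V\delta_y = (v_1(y),\dots,v_r(y))$ take one common value for $y \in \Supp p$, and all other columns are $\preceq$ that value.
  A function $g$ is \emph{$\P$-interior-locally-Lipschitz} if it has a $p$-interior-finite extended subgradient at each $p \in \P$.
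  A subtangent rule built from such subgradients is called \emph{ILL}.
\end{definition}

\begin{lemma}[Regularity] \label{lemma:regular}
  A subtangent rule is regular exactly when it is ILL.
\end{lemma}
\begin{proof}
  Fix $p$ and let $V$ belong to $f_p$.
  By (\ref{eqn:lex}), $S(p,y) < \infty$ for all $y$ exactly when the largest column $M$ of $V$ satisfies $M \preceq Vp$.
  But $Vp - M = \sum_y p(y)(V\delta_y - M)$ is a sum of terms $\preceq 0$.
  So the condition holds exactly when every term vanishes, that is, when $V\delta_y = M$ for all $y \in \Supp p$.
\end{proof}

\begin{theorem}[Construction on $\P$] \label{thm:subset}
  Let $\P$ be any nonempty subset of $\Delta_{\Y}$.
  \begin{enumerate}
    \item Suppose $g: \R^{\Y} \to \R \cup \{\infty\}$ is convex, finite on $\P$, and $\P$-interior-locally-Lipschitz.
      (a) It has an ILL subtangent rule, and its regular proper subtangent rules are exactly the ILL ones.
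      (b) If $g$ is strictly convex on $\P$, these rules are strictly proper.
    \item Suppose $S$ is regular, proper, and satisfies (\ref{eqn:finite}).
      (a) It is an ILL subtangent rule of a convex, $\P$-interior-locally-Lipschitz $g: \R^{\Y} \to \R \cup \{\infty\}$, whose values on $\P$ are finite and determined by $S$.
      (b) If $S$ is strictly proper and $\P$ is convex, every such $g$ is strictly convex on $\P$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (1)
  An ILL rule exists by definition, and Lemmas \ref{lemma:regular} and \ref{lemma:forward} give the rest.

  (2)
  Lemma \ref{lemma:backward} supplies $g$.
  By Lemma \ref{lemma:regular} the rule is ILL, so $g$ is $\P$-interior-locally-Lipschitz.
  Lemma \ref{lemma:forward} gives uniqueness on $\P$ and part (b).
\end{proof}

Infinite outcome spaces remain to be treated.
Theorem \ref{thm:subgrad} provides extended subgradients on any vector space of signed measures.
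Expected scores there are integrals, however, and finite additivity does not justify moving an integral inside $f_p$.

\end{document}
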